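\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\degen}{\mathrel{\rightsquigarrow}}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\rank}{R}
\numberwithin{equation}{section}
\title{Reusable Separation of a Shared Tensor Leg\\
and the $9/4$ Bound over Every Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof, over every field, of OpenAI's bound
$\omega\leq9/4$ and of L\"u's shared-leg separation theorem.
Separating blocks that share a leg ordinarily uses up an auxiliary
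polynomial product and loses a factor close to $2$, which must then
be amortized over large tensor powers. We show that a shorter
auxiliary product can be left with each block and used again, so that
a whole sequence of separations loses only a constant factor.
Together with a degeneration of Pass, which we reprove, this gives
for each $m\geq2$ explicit integers $s,e$ and a degeneration of $16ms$
copies of $e\times e$ matrix multiplication to $s$ independent matrix
products of volume at least $m^{4/3}e^3$. The bound then follows from
Sch\"onhage's asymptotic sum inequality.
\end{abstract}

\section{The simplification and its setting}

The bound $\omega\leq9/4$ of OpenAI~\cite{OAI} rests on two operations:
cutting polynomial multiplication into blocks that share a leg, and
separating those blocks. L\"u~\cite{Lu} found a separation by
polynomial interpolation and deduced the bound over algebraically
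closed fields of any characteristic. Amanov, van den Berg and
Zuiddam~\cite{ABZ} treat every field. These three proofs use tensor
characters, an entropy inequality, and a growth lemma for concave
functions. Do\u gan, Lysikov, Sakabe and Walter~\cite{DLSW} and
Li~\cite{Li} work with a tensor value in place of characters and keep
the growth lemma. Closest to this note is the constructive proof of
Pass~\cite{Pass}, written in characteristic zero. He replaces the
growth lemma by iterating one cut, which turns $N$ blocks into
$N+2$.\footnote{A proof by Filmus using values and a constructive
proof by Shpilka are known to us only through
\cite[Section 1.4]{DLSW}.}

The obstacle to alternating the two operations directly is that a cut
gains a factor $1+2/N$, whereas a separation loses a factor close
to~$2$. In \cite{OAI,Lu,ABZ,DLSW,Pass} one therefore passes to a large
tensor power, selects and counts the blocks of one type, and separates
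only those. Our contribution is Proposition~\ref{prop:separation},
which removes the loss at each step. We can then alternate the two
operations on the tensors themselves and reach a direct sum of matrix
products in finitely many steps. The construction needs no characters,
values, large powers, type counting or growth lemma. Beyond the basic
properties of rank and degeneration, the only result we quote is
Sch\"onhage's inequality of 1981, applied at the end.

Throughout, $F$ is an arbitrary field, and a tensor is a trilinear form
on three finite-dimensional $F$-spaces, its legs $X,Y,Z$. The
\emph{matched sum} of blocks $A_h:X\times Y_h\times Z_h\to F$, with
shared leg $X$, is $\sum_hA_h(x,y_h,z_h)$. In the direct sum
$\bigoplus_hA_h$ each block also has its own variable $x_h$. Put
\[
 C(a,b)=\sum_{i=0}^{a-1}\sum_{j=0}^{b-1}x_iy_jz_{i+j},
 \qquad B_X(n)=C(1,n).
\]
Thus $C(a,b)$ multiplies polynomials with $a$ and $b$ coefficients,
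and $B_X(n)\otimes A$ is the matched sum of $n$ copies of $A$.
Rotating the legs defines $B_Y(n)$, $B_Z(n)$, and matched sums with
shared leg $Y$ or $Z$. A \emph{matrix product} of \emph{volume} $pqr$
is a tensor $B_X(p)\otimes B_Y(q)\otimes B_Z(r)$; these are the
rectangular matrix multiplication tensors. Their volumes multiply
under $\otimes$. We write $T_d$ when $p=q=r=d$, and $\langle r\rangle$
for the direct sum of $r$ scalar tensors $xyz$.

We write $A\degen B$ if linear substitutions on the three legs, with
coefficients in $F((\eps))$, turn $A$ into $B+O(\eps)$. Truncating the
coefficients shows that Laurent polynomials suffice, so this is the
notion used in~\cite{Lu}. It is transitive and respects $\oplus$,
$\otimes$ and permutations of the legs \cite[Chapter 15]{BCS}. The
field $F((\eps))$ is infinite, so we may multiply two polynomials by
evaluating at $a+b-1$ of its points and interpolating. Hence
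\begin{equation}\label{eq:interpolation}
 \langle a+b-1\rangle\degen C(a,b).
\end{equation}

\section{Separation by a reusable polynomial product}

\begin{proposition}[Reusable separation]\label{prop:separation}
Let $A$ be the matched sum of $A_0,\ldots,A_{M-1}$ with shared leg $X$.
For all $k,n\geq1$,
\begin{equation}\label{eq:separation}
 \boxed{C(Mk,n)\otimes A\degen C(k,n)\otimes\bigoplus_{h=0}^{M-1}A_h.}
\end{equation}
\end{proposition}

\begin{proof}
In vector variables $x_i\in X$, $y_{h,j}\in Y_h$, $z_{h,l}\in Z_h$,
the left side is
\[
 \sum_{h=0}^{M-1}\ \sum_{i=0}^{Mk-1}\ \sum_{j=0}^{n-1}
 A_h(x_i,y_{h,j},z_{h,i+j}).
\]
We shall give each block $k$ consecutive variables $x_i$. Put
\[
 w_h(i)=h(2i+1)-kh(h+1),\qquad w(i)=\max_{0\leq h<M}w_h(i).
\]
The difference $w_h(i)-w_{h-1}(i)=2(i-hk)+1$ is positive for
$hk\leq i$ and negative otherwise. So for $0\leq i<Mk$ the maximum is
attained only at $h=\lfloor i/k\rfloor$. Substitute
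\[
 x_i\mapsto\eps^{w(i)}x_i,\qquad
 y_{h,j}\mapsto\eps^{2hj}y_{h,j},\qquad
 z_{h,l}\mapsto\eps^{-w_h(l)}z_{h,l}.
\]
Since $w_h(i+j)=w_h(i)+2hj$, the term with indices $(h,i,j)$ is
multiplied by $\eps^{w(i)-w_h(i)}$. This exponent is nonnegative, and
it vanishes exactly when $hk\leq i<(h+1)k$. The constant term is
therefore
\[
 \sum_{h=0}^{M-1}\ \sum_{i=0}^{k-1}\ \sum_{j=0}^{n-1}
 A_h(x_{hk+i},y_{h,j},z_{h,hk+i+j}).
\]
Its $h$th summand is $C(k,n)\otimes A_h$, and no variable occurs for
two values of $h$.
\end{proof}

Taking $k=1$ and using \eqref{eq:interpolation} gives
Proposition 2.1 of~\cite{Lu}, with no condition on the size of $F$.

\begin{corollary}[L\"u's separation]\label{cor:lu}
For $A$ as above and every $n\geq1$,
\[
 A^{\oplus(M+n-1)}\degen\bigoplus_h\bigl(A_h\otimes B_X(n)\bigr).
\]
\end{corollary}

The case $k=1$ of \eqref{eq:separation} is
\cite[Proposition 3.5]{ABZ}, where the auxiliary product is described
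as a partially consumed catalyst. In that case our exponent is
$(i-h)^2$, and the proof is that of \cite[Lemma 3.4]{DLSW}; separation
by weights goes back to~\cite{OAI}. The purpose of allowing $k>1$ is
that the remaining factor $C(k,n)$ can perform the next separation.

The shared leg will change from step to step, so we keep one auxiliary
product for each leg. Fix $n\geq1$. For $L\in\{X,Y,Z\}$, let $C_L(k)$
be the cyclic rotation of $C(k,n)$ that moves its first leg to $L$,
and put
\[
 S(k)=T_k\otimes C_X(k)\otimes C_Y(k)\otimes C_Z(k).
\]
In particular, $S(1)\cong T_n$.

\begin{corollary}\label{cor:anyleg}
If $A$ is a matched sum of $M$ blocks $A_h$ with shared leg $L$, then
for all $k\geq1$,
\[
 S(Mk)\otimes A\degen
 S(k)\otimes B_L(M)\otimes\Bigl(\bigoplus_hA_h\Bigr)^{\oplus M^2}.
\]
\end{corollary}

\begin{proof}
By cyclic symmetry we may take $L=X$. The left side is then
\[
 T_k\otimes B_X(M)\otimes\bigl[C_X(Mk)\otimes A\bigr]
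 \otimes\bigl[C_Y(Mk)\otimes B_Y(M)\bigr]
 \otimes\bigl[C_Z(Mk)\otimes B_Z(M)\bigr].
\]
Here $B_Y(M)$ and $B_Z(M)$ are matched sums of $M$ scalar tensors, with
shared legs $Y$ and $Z$. By Proposition~\ref{prop:separation}, the
three brackets degenerate to $C_X(k)\otimes\bigoplus_hA_h$,
$C_Y(k)\otimes\langle M\rangle$ and $C_Z(k)\otimes\langle M\rangle$.
\end{proof}

\section{The descent to matrix products}

The blocks to be separated come from the following cut, which is the
case $t=1$ of Pass's Theorem~3.1 in~\cite{Pass}. We prove it by
division with remainder. The two halves of the proof adapt the ideas
of Lemmas 4.1 and 4.2 of~\cite{OAI}.

\begin{proposition}[Two extra blocks]\label{prop:cut}
Let $a,b\geq1$ and $N\geq a+2b-1$. Then $B_X(N)\otimes C(a,b+1)$
degenerates to a matched sum of $N+2$ blocks with shared leg $X$, each
of which is $C(a,b)$ up to a permutation of the legs.
\end{proposition}

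\begin{proof}
Regard a tensor as a matrix of linear forms in $x$, with columns
indexed by the $y$-variables and rows by the $z$-variables. A matched
sum is a block diagonal matrix. A block triangular matrix
$\bigl(\begin{smallmatrix}P&*\\0&Q\end{smallmatrix}\bigr)$ degenerates
to its block diagonal without any change to $x$: multiply the second
block column by $\eps$ and the second block row by $\eps^{-1}$.

Put $f(t)=\sum_{i<a}x_it^i$, $c=a+b-1$ and $J=F[u]/(u^N)$. As
$\dim J=N$, the matrix of $B_X(N)\otimes C(a,b+1)$ is that of
multiplication by $f(t)$ from $J[t]_{<b+1}$ to $J[t]_{<c+1}$, where
subscripts bound the degree in $t$. Division by the monic polynomial
$t-u$ writes this map as
\[
 (t-u)J[t]_{<b}\oplus J\longrightarrow(t-u)J[t]_{<c}\oplus J.
\]
It sends $(t-u)g$ to $(t-u)fg$, and it multiplies remainders by $f(u)$.
So it is block triangular. Its first diagonal block consists of $N$
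copies of $C(a,b)$, and its second is multiplication by $f(u)$ on $J$.

The second block is the Toeplitz matrix $(x_{l-j})_{0\leq l,j<N}$,
where $x_i=0$ unless $0\leq i<a$. Its upper left $c\times b$ corner is
$C(a,b)$, and all entries below this corner vanish. Its lower right
$b\times c$ corner, with rows and columns read backwards, is the
transpose of $C(a,b)$. Since $N\geq b+c$, the corners have no row or
column in common. Deleting all other rows and columns leaves a block
triangular matrix with these corners on its diagonal. They are the two
extra blocks.
\end{proof}

We now cut and separate in turn until only matrix products remain.

\begin{theorem}\label{thm:finite}
Let $m\geq2$, and put
\[
 d=\prod_{a=1}^{m-1}(3a)^2,\qquad K=\prod_{a=1}^{m-1}(3a+2)^2.
\]
Over every field, $\langle16mK^3\rangle\otimes T_{dK}$ degenerates to a
direct sum of $K^3$ matrix products, each of volume $(dK)^3\cdot K/d$.
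Moreover, $K/d\geq m^{4/3}$.
\end{theorem}

\begin{proof}
Take $n=K$ in the definition of $S(k)$. Let $\cD(a,b;s,v)$ be the class
of direct sums of $s$ tensors $E\otimes C'$, where $E$ is a matrix
product of volume $v$ and $C'$ is a leg permutation of $C(a,b)$. Both
$E$ and $C'$ may vary with the summand. The class is symmetric in $a$
and $b$, because $C(b,a)$ is a leg permutation of $C(a,b)$.

Let $N\geq a+2b-1$, $M=N+2$ and $k\geq1$. We claim that every
$D\in\cD(a,b+1;s,v)$ satisfies
\begin{equation}\label{eq:step}
 S(Mk)\otimes T_N\otimes D\degen S(k)\otimes D'
 \quad\text{for some }D'\in\cD(a,b;\,M^3s,\,N^2Mv).
\end{equation}
It suffices to treat one summand $E\otimes C'$ of $D$. Let $L$ be the
position in $C'$ of the first leg of $C(a,b+1)$. By
Proposition~\ref{prop:cut}, the product of $C'$ with the factor
$B_L(N)$ of $T_N$ degenerates to a matched sum of $M$ leg permutations
of $C(a,b)$, with shared leg $L$. Corollary~\ref{cor:anyleg} turns this
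into a direct sum of $M^3$ such tensors, replaces $S(Mk)$ by $S(k)$,
and supplies a factor $B_L(M)$. That factor, the two unused factors of
$T_N$, and $E$ form a matrix product of volume $N^2Mv$. This proves
\eqref{eq:step}.

Start with $C(m,m)\in\cD(m,m;1,1)$. For $a=m-1,\ldots,1$, apply
\eqref{eq:step} twice with $N=3a$: first to pass from $(a+1,a+1)$ to
$(a+1,a)$, and then, after exchanging the parameters, from $(a,a+1)$ to
$(a,a)$. These steps require $N\geq3a$ and $N\geq3a-1$, respectively.
At each step take $k$ to be the product of the numbers $M$ in all later
steps. The product of all the $N$ is $d$, and that of all the $M$
is $K$. Hence
\[
 S(K)\otimes T_d\otimes C(m,m)\degen S(1)\otimes D''
 \quad\text{for some }D''\in\cD(1,1;K^3,d^2K).
\]
Since $S(1)\cong T_K$ and $C(1,1)$ is the scalar tensor, the right side
is a direct sum of $K^3$ matrix products of volume
$d^2K^4=(dK)^3\cdot K/d$. The left side is the product of $T_{dK}$,
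three rotations of $C(K,K)$, and $C(m,m)$. By
\eqref{eq:interpolation}, it is a degeneration of
$\langle(2K)^3\cdot2m\rangle\otimes T_{dK}$.

Finally, Bernoulli's inequality $(1+x)^{2/3}\leq1+2x/3$ gives
\[
 \frac Kd=\prod_{a=1}^{m-1}\Bigl(1+\frac2{3a}\Bigr)^2
 \geq\prod_{a=1}^{m-1}\Bigl(1+\frac1a\Bigr)^{4/3}=m^{4/3}.\qedhere
\]
\end{proof}

\section{The consequence over an arbitrary field}

The exponent $\omega=\omega_F$ is the infimum of the $\tau$ for which
the rank $\rank(T_e)$ is $O(e^\tau)$. Sch\"onhage's asymptotic sum
inequality \cite[Theorem 7.1]{Sch} (see also \cite[Chapter 15]{BCS})
holds over every field, and reads as follows: if $r>s$ and
$\langle r\rangle$ degenerates to a direct sum of $s$ matrix products
of volumes $v_1,\ldots,v_s$, then $\sum_iv_i^{\omega/3}\leq r$.

Fix $m\geq2$, and put $s=K^3$ and $e=dK$ in Theorem~\ref{thm:finite}.
The $j$th tensor power of its source has rank at most
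$(16ms)^j\rank(T_{e^j})$. The $j$th power of its target is a direct sum
of $s^j$ matrix products of volume at least $(m^{4/3}e^3)^j$. Therefore
\[
 s^j\bigl(m^{4/3}e^3\bigr)^{j\omega/3}
 \leq(16ms)^j\rank(T_{e^j})\leq(16ms)^j\,e^{j\omega+o(j)}.
\]
Take $j$th roots, let $j\to\infty$, and cancel $se^\omega$. What
remains is
\[
 m^{4\omega/9}\leq16m.
\]
As $m$ is arbitrarily large, $4\omega/9\leq1$. We have proved the
following statement, which contains Corollary~4.1 of~\cite{Lu}.

\begin{corollary}\label{cor:fields}
The bound $\omega_F\leq9/4$ holds over every field $F$.
\end{corollary}

\end{document}
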